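\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\HR}{\mathcal{H}_{\mathrm{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Well-posedness with an arbitrary prior]
{On well-posedness of Bayesian inverse problems in Hilbert space with an
arbitrary prior and discretized data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For data in an infinite dimensional separable Hilbert space with Gaussian,
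possibly cylindrical, noise, Bayes' formula defines a posterior for all data
vectors exactly when the noise covariance has positive lower bound. This holds
for every prior and every measurable observation map, and the condition cannot
be avoided by passing to a limit of finite dimensional problems. If the
covariance is injective and has no positive lower bound, then for every bounded
quantity on which the data have any bearing, there is a dense set of data
vectors for which the posterior expectations computed from the first $n$
coefficients diverge in some orthonormal basis. This set is residual if the
covariance has infinite trace. If the trace is finite, the set may be meager,
but it contains almost every data vector that leaves the observable part of the
quantity uncertain. In the linear Gaussian case, the posteriors converge in
every basis exactly when the 3DVAR cost function is finite somewhere.
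\end{abstract}

\maketitle

\section{Introduction}

An inverse problem with infinite dimensional data describes what happens when
the number of measurements grows without bound. Any computation uses finitely
many of them, so the infinite dimensional posterior is useful to the extent that
it is the limit of the posteriors that can be computed, however the measurements
are refined. See \cite{Stuart} for the Bayesian approach on function spaces, and
\cite{CS,LSS} for the role of discretization.

Much of the theory of well-posedness starts from a likelihood with a positive
normalizing constant and proves that the posterior is stable
\cite{Latz,Sprungk,Stuart}. With infinite dimensional data, existence is already
an issue, and it is usually settled for almost all data. In the linear Gaussian
case, a trace condition characterizes the absolute continuity of the posterior
with respect to the prior \cite{APSS}, and the posteriors obtained from a fixed,
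sufficiently rich sequence of measurements converge almost surely
\cite{Steinwart}. Versions of the posterior that are continuous in the data are
studied in \cite{LaGatta,Lasanen}.

Kasanick\'y and Mandel \cite{KM} asked when the posterior exists for
\emph{every} data vector. They assumed that the whole state is observed, that the
prior is Gaussian, and that its covariance commutes with the noise covariance
$\R$. Their main theorem states that the normalizing constant in Bayes' formula
is then positive for all data if and only if $\R$ has positive lower bound.

Besides the assumptions, there is a limitation in the conclusion. A likelihood
matters only up to a factor, and the normalizing constant can vanish for all
data while the finite dimensional posteriors converge in total variation for all
data (Example~\ref{ex:zero}). So it remains to decide whether the lower bound is
required by the problem or only by the formula.

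We show that it is required by the problem. The prior is any probability measure,
the observation map is any measurable map, and the noise is Gaussian and possibly
cylindrical. We compute the posterior from the first $n$ coefficients of the data
in an orthonormal basis, and let $n\to\infty$. Call a bounded function of the
state \emph{observable} if its conditional expectation given the noise-free
observation is not constant; the posterior expectation of any other bounded
function equals its prior expectation. The main results are the following, with
$\R$ injective in all but the first.

\begin{enumerate}
\item Theorem~\ref{thm:formula}: The equivalence in \cite{KM} holds for every
prior and every observation map. Without a positive lower bound, Bayes' formula
applies only to a meager set of data.

\item Theorem~\ref{thm:main}, the main theorem: If the posterior expectations of
a single observable function converge in every basis, for all data in some ball,
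then $\R$ has positive lower bound.

\item Theorems~\ref{thm:infinite} and \ref{thm:finite}: Without a positive lower
bound, a basis with divergent expectations exists for a residual set of data if
$\Tr\R=\infty$. If $\Tr\R<\infty$, it exists for almost every data vector that
leaves the observable part of the function uncertain. By
Example~\ref{ex:meager}, ``residual'' would be false in the second case.

\item Theorem~\ref{thm:kf}: For a Gaussian prior and a linear observation, with
no commutativity, the posteriors for a given data vector converge weakly in
every basis if and only if the 3DVAR cost function is finite somewhere.
\end{enumerate}

The first result has a short proof. The others rest on a perturbation of the
measurement functionals that makes one data vector imitate another. They have a
deterministic relative in the theorem that the forms for which every Galerkin
approximation converges are the essentially coercive ones; see \cite{ACE}. To
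our knowledge, no statement of this kind was known for posteriors with a general
prior.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:da} studies the
assimilation of finitely many observations, with an application to 3DVAR and the
Kalman filter. Section~\ref{sec:bayes} contains the results for general priors.

\section{Notation}\label{sec:notation}

The data space $\HH$ is a real, separable, infinite dimensional Hilbert space
with inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. The letters $U$ and
$V$, with or without indices, denote finite dimensional subspaces of $\HH$, and
$\Pi_V$ is the orthogonal projection onto $V$. A \emph{basis} of $\HH$ is always
orthonormal, and $V_n$ denotes the span of its first $n$ vectors. If nonzero
finite dimensional subspaces increase and have dense union, then they all occur
among the spaces $V_n$ of some basis.

The noise covariance $\R$ is a bounded, symmetric, positive semidefinite operator
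on $\HH$. Put $|v|_\R=\ip{\R v}{v}^{1/2}$. The operator has \emph{positive lower
bound} if $\inf_{|v|=1}|v|_\R>0$. Let
\[
\HR=\R^{1/2}(\HH),\qquad |z|_{\R^{-1}}=\inf\{|\xi|:\R^{1/2}\xi=z\},
\]
where $\inf\emptyset=\infty$. If $\R$ is injective, then $\HR$ is dense. For a
bounded operator $\mathrm A$ from a Hilbert space into $\HH$, the Riesz theorem
applied to the functional $\mathrm A^*v\mapsto\ip zv$ gives the well-known
identity (cf.\ \cite{Douglas})
\begin{equation}\label{eq:range}
\inf\{|\xi|:\mathrm A\xi=z\}=\sup\{\ip zv:|\mathrm A^*v|\le1\}.
\end{equation}
Thus $z$ is outside the range of $\mathrm A$ if and only if there are $v_j$ with
$\mathrm A^*v_j\to0$ and $\ip z{v_j}\to1$.

A set is \emph{meager} if it is a countable union of nowhere dense sets, and
\emph{residual} if its complement is meager. If $\R$ has no positive lower bound,
then $\HR$ is meager. Indeed, a surjective symmetric operator has a bounded
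inverse, so $\HR$ is a proper subspace and has empty interior. It is also a
countable union of images of closed balls, which are weakly compact and hence
closed.

The total variation distance of two probability measures is
$\sup_B|\nu(B)-\nu'(B)|$, and $C_0(\mathbb R)$ is the space of continuous
functions that vanish at infinity. We use two classical facts from
\cite{Kechris}: a pointwise limit of continuous real functions on an open ball
of $\HH$ has a point of continuity, and the projection of a Borel subset of a
product of Polish spaces is measurable for the completion of every Borel
probability measure. Standard properties of Gaussian measures can be found in
\cite{Bogachev}.

\section{Data assimilation}\label{sec:da}

The state $X$ takes values in a measurable space $\XX$ and has the prior, or
forecast, distribution $\mu$. The observation is
\[
Y=Z+W,\qquad Z=G(X),
\]
where $G:\XX\to\HH$ is measurable. We regard $Z$ also as a function on
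$(\XX,\mu)$. The noise $W\sim\mathcal N(0,\R)$ is cylindrical: the variables
$\ip Wv$ form a centered Gaussian family, independent of $X$, with covariances
$\ip{\R u}v$. If $\Tr\R<\infty$, we take $W$ to be a random element of $\HH$.
Throughout this section, $\R$ is injective.

\subsection{Finitely many observations}

Let $f_1,\dots,f_n$ be linearly independent vectors spanning $V$, and put
\begin{equation}\label{eq:q}
q_V(z)=\sup\{\ip zv^2:v\in V,\ |v|_\R\le1\}=b^{T}\Gamma^{-1}b,
\end{equation}
where $b_i=\ip z{f_i}$ and $\Gamma_{ik}=\ip{\R f_i}{f_k}$. The posterior given
$\ip Yv=\ip yv$ for $v\in V$ is the probability measure
\begin{equation}\label{eq:post}
d\mu_V^y(x)\propto\exp\Bigl(-\frac12q_V\bigl(y-G(x)\bigr)\Bigr)\,d\mu(x).
\end{equation}
It exists for every $y\in\HH$, is equivalent to $\mu$, and depends on $y$ only
through $\Pi_Vy$. By dominated convergence, it is continuous in total variation
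as a function of $(y,f_1,\dots,f_n)$. For $u\in V$, we have
$q_V(z+\R u)=q_V(z)+2\ip zu+|u|_\R^2$, and so
\begin{equation}\label{eq:tilt}
d\mu_V^{y+\R u}\propto e^{\ip uZ}\,d\mu_V^y,\qquad u\in V.
\end{equation}
If $\nu$ is another prior, then $\nu_V^y$ is defined by \eqref{eq:post} with
$\nu$ in place of $\mu$.

To treat several kinds of convergence together, let $\Phi$ be a map from the
probability measures on $\XX$ to a metric space with metric $\rho$, continuous
with respect to total variation.

\begin{lemma}\label{lem:stable}
Suppose that $\Phi(\mu_{V_n}^y)$ converges for every basis. Then the limit $L$ is
the same for all bases. Moreover, for every $\varepsilon>0$ and every $V'$ there
is $V$ such that $V\cap V'=\{0\}$ and
\begin{equation}\label{eq:stable}
\rho\bigl(\Phi(\mu_U^y),L\bigr)\le\varepsilon\quad\text{for all }U\supset V.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Phi_V=\Phi(\mu_V^y)$. We claim that every dense linear subspace $D$
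contains $V$ such that $\rho(\Phi_U,\Phi_V)\le\varepsilon/4$ for all
$U\supset V$. Otherwise every $V\subset D$ has an extension $U$ with
$\rho(\Phi_U,\Phi_V)>\varepsilon/4$. By continuity, we can perturb the additional
spanning vectors so that $U\subset D$. Alternate such extensions with the
addition of successive terms of a dense sequence in $D$. This gives increasing
subspaces with dense union along which $\Phi_V$ is not Cauchy, a contradiction.

Fix a basis with limit $L$, and let $V^0$ be given by the claim for the linear
span of this basis. Since $V^0\subset V_n$ for large $n$, we have
$\rho(\Phi_{V^0},L)\le\varepsilon/4$. Let $V$ be given by the claim for any dense
subspace $D$. For $U\supset V$, consecutive terms of
\[
\Phi_U,\quad\Phi_V,\quad\Phi_{V+V^0},\quad\Phi_{V^0},\quad L
\]
are within $\varepsilon/4$ of each other, which proves \eqref{eq:stable}. Taking
for $D$ the span of another basis shows that its limit is also $L$. Finally,
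choose a dense sequence in which each term lies outside the span of $V'$ and the
preceding terms. Its span $D$ satisfies $D\cap V'=\{0\}$.
\end{proof}

\subsection{Remote data vectors}

We call $y\in\HH$ \emph{partly remote} if there are $p\in(0,1]$ and $v_j\in\HH$
such that
\begin{equation}\label{eq:remote}
|v_j|_\R\to0,\qquad
\E\,g\bigl(\ip{v_j}{y-Z}\bigr)\to p\,g(1)\quad\text{for all }g\in C_0(\mathbb R).
\end{equation}
That is, mass $p$ of the distribution of $\ip{v_j}{y-Z}$ approaches $1$ and the
rest escapes to infinity. We call $y$ \emph{remote} if this holds with $p=1$, so
that $\ip{v_j}{y-Z}\to1$ in probability.

Remoteness is close to lying outside the kernel of a measure, in the sense of
\cite{Borell,TT}. The next lemma is a variant of the theorem in \cite{TT} that
the kernel is never the whole space.

\begin{lemma}\label{lem:generic}
If $\R$ has no positive lower bound, then the remote vectors form a residual set.
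\end{lemma}

\begin{proof}
Define a symmetric operator $\mathrm C$ by
$\ip{\mathrm Cv}v=\E[\ip vZ^2/(1+|Z|^2)]$. It is positive semidefinite with
trace at most one, hence compact. Take unit vectors $u_j$ with
$\R^{1/2}u_j\to0$. Since $\HR$ is dense, $u_j\to0$ weakly, so $\mathrm Cu_j\to0$.
Therefore $\R+\mathrm C$ has no positive lower bound, and the range of
$(\R+\mathrm C)^{1/2}$ is meager. For $y$ outside this range, \eqref{eq:range}
gives $v_j$ with $\ip{v_j}y\to1$, $|v_j|_\R\to0$, and
$\ip{\mathrm Cv_j}{v_j}\to0$. The last property implies that $\ip{v_j}Z\to0$ in
probability.
\end{proof}

Adding multiples of $v_j$ to the measurement functionals changes the measured
values while hardly changing the noise. In this way, a remote vector imitates any
other data. A partly remote vector does the same for a modified prior.

\begin{lemma}\label{lem:imitate}
Let $y_0$ be partly remote. There is a probability measure $\nu$ on $\XX$ with
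the following property. If $y\in y_0+\HR$, $y'\in\HH$, and $\Pi_U(y'-y)\ne0$,
then there are subspaces $U_j\supset U\cap(y'-y)^\perp$ such that
\[
\int\varphi\,d\mu_{U_j}^y\to\int\varphi\,d\nu_U^{y'}
\]
for all bounded measurable $\varphi$. If $y_0$ is remote, then we can take
$\nu=\mu$, the convergence is in total variation, and the condition
$\Pi_U(y'-y)\ne0$ can be omitted.
\end{lemma}

\begin{proof}
Take $p$ and $v_j$ from \eqref{eq:remote} for $y_0$, and fix
$\chi\in C_0(\mathbb R)$ with $0\le\chi\le1=\chi(1)$. After passing to a
subsequence, $\chi(\ip{v_j}{y_0-Z})$ converges weakly in $L^2(\mu)$ to some
$h\ge0$ with $\int h\,d\mu=p$. Put $d\nu=p^{-1}h\,d\mu$.

Let $y\in y_0+\HR$ and $\xi_j=\ip{v_j}{y-Z}$. We have
$|\ip{v_j}{y-y_0}|\le|v_j|_\R|y-y_0|_{\R^{-1}}\to0$, and functions in
$C_0(\mathbb R)$ are uniformly continuous. Hence \eqref{eq:remote} holds for $y$,
and $\chi(\xi_j)$ converges weakly to the same $h$.

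Let $f_1,\dots,f_n$ span $U$ and satisfy $\ip{\R f_i}{f_k}=\delta_{ik}$. Define
$t,b\in\mathbb R^n$ by $t_i=\ip{y'-y}{f_i}$ and $b_i=\ip{y-Z}{f_i}$. Then $t\ne0$
and $q_U(y'-Z)=|b+t|^2$. The space
\[
U_j=\{u+\ip{y'-y}u\,v_j:u\in U\}
\]
contains $U\cap(y'-y)^\perp$ and is spanned by the vectors $f_i+t_iv_j$. Their
matrix $\Gamma_j$ in \eqref{eq:q} tends to the identity. So for large $j$ they are
linearly independent, and
\[
q_{U_j}(y-Z)=(b+\xi_jt)^T\Gamma_j^{-1}(b+\xi_jt).
\]
Let $k(s)=\exp(-|s|^2/2)$. Since $\exp(-s^T\Gamma_j^{-1}s/2)\to k(s)$ uniformly on
$\mathbb R^n$, the difference between $\exp(-q_{U_j}(y-Z)/2)$ and $k(b+\xi_jt)$
tends to zero uniformly. For $M>0$, the function
\[
g_M(s)=\sup_{|\beta|\le M}\bigl|k(\beta+st)-\chi(s)k(\beta+t)\bigr|,
\qquad s\in\mathbb R,
\]
belongs to $C_0(\mathbb R)$ because $t\ne0$, and $g_M(1)=0$. Moreover,
\[
\E\bigl|k(b+\xi_jt)-\chi(\xi_j)k(b+t)\bigr|\le\E\,g_M(\xi_j)+\PP(|b|>M).
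\]
Letting $j\to\infty$ and then $M\to\infty$, we obtain
\begin{equation}\label{eq:L1}
e^{-q_{U_j}(y-Z)/2}-\chi(\xi_j)\,e^{-q_U(y'-Z)/2}\to0\quad\text{in }L^1(\mu).
\end{equation}
Consequently,
\[
\int\varphi\,e^{-q_{U_j}(y-Z)/2}\,d\mu\to p\int\varphi\,e^{-q_U(y'-Z)/2}\,d\nu.
\]
Division by the same relation for $\varphi=1$ proves the first statement.

If $p=1$, then $\chi(\xi_j)\to1$ in $L^1(\mu)$. So $h=1$, and \eqref{eq:L1} gives
convergence in total variation. In this case, if $\Pi_U(y'-y)=0$, take $U_j=U$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Suppose that $Z$ is not a.s.\ constant, $y$ is remote, and
$\Phi(\mu_{V_n}^y)\to L$ for every basis. For every $\varepsilon>0$, there are $U$
and $w\in U$ such that $\ip wZ$ is not a.s.\ constant and
\[
\rho\bigl(\Phi(\mu_U^{y+t\R w}),L\bigr)\le\varepsilon
\quad\text{for all }t\in\mathbb R.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:stable} provides $V$ and $V'$ that both satisfy \eqref{eq:stable}
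and have $V\cap V'=\{0\}$. Since $\R$ is injective, $\R V\cap\R V'=\{0\}$, and so
$(\R V)^\perp+(\R V')^\perp=\HH$. The vectors $w$ for which $\ip wZ$ is a.s.\
constant form a proper subspace. Hence one of the two summands, say
$(\R V)^\perp$, contains a vector $w$ outside it. Apply Lemma~\ref{lem:imitate}
with $U=V+\spn\{w\}$ and $y'=y+t\R w$. As $y'-y\perp V$, the spaces $U_j$ contain
$V$, and we can pass to the limit in \eqref{eq:stable}.
\end{proof}

\subsection{3DVAR and KF}

In this subsection only, $\XX$ is a separable Hilbert space,
$\mu=\mathcal N(m,\mathrm P)$ with $\mathrm P$ of trace class, and $G=\mathrm H$
is a bounded linear operator. Then $\mu_V^y$ is the Gaussian measure given by the
Kalman filter formulas. The 3DVAR cost function, with values in $[0,\infty]$, is
\[
J(x)=|x-m|_{\mathrm P^{-1}}^2+|y-\mathrm Hx|_{\R^{-1}}^2,
\]
where the first norm is defined in the same way as the second. It was observed in
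\cite{KM} that $J$ can be infinite everywhere. This happens precisely for the data
on which the Kalman filter fails in some basis. The implication
(ii)$\Rightarrow$(iv) below is the familiar convergence of Gaussian conditioning
for data in the reproducing kernel Hilbert space, cf.\ \cite{BKN}; the point is
the converse.

\begin{theorem}\label{thm:kf}
Let $\mathrm B=\mathrm{HP}^{1/2}\ne0$ and $\mathrm S=\mathrm{BB}^*+\R$. For each
$y\in\HH$, the following are equivalent:
\begin{enumerate}
\item[(i)] $J(x)<\infty$ for some $x$;
\item[(ii)] $y-\mathrm Hm\in\mathrm S^{1/2}(\HH)$;
\item[(iii)] $y$ is not remote;
\item[(iv)] $\mu_{V_n}^y$ converges weakly for every basis.
\end{enumerate}
If they hold, the limit is a Gaussian measure whose mean minimizes $J$.
\end{theorem}

\begin{proof}
The substitution $x=m+\mathrm P^{1/2}a$ gives
\begin{equation}\label{eq:infJ}
\inf J=\inf\{|a|^2+|b|^2:\mathrm Ba+\R^{1/2}b=y-\mathrm Hm\}.
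\end{equation}
Since $|\mathrm B^*v|^2+|v|_\R^2=|\mathrm S^{1/2}v|^2$, (i) and (ii) are
equivalent by \eqref{eq:range}. The variable $\ip v{y-Z}$ is Gaussian with mean
$\ip v{y-\mathrm Hm}$ and variance $|\mathrm B^*v|^2$. So $y$ is remote if and
only if $\mathrm S^{1/2}v_j\to0$ and $\ip{v_j}{y-\mathrm Hm}\to1$ for some $v_j$.
By \eqref{eq:range}, (ii) and (iii) are equivalent.

Let $y-\mathrm Hm=\mathrm S^{1/2}\xi$. The range of $\mathrm S^{1/2}$ is dense, so
$\mathrm S^{1/2}v\mapsto(\mathrm B^*v,\R^{1/2}v)$ extends to an isometry
$(\mathrm C_1,\mathrm C_2):\HH\to\XX\times\HH$. Let $\mathrm Q_n$ be the
orthogonal projection onto $\mathrm S^{1/2}V_n$. By the Kalman filter formulas,
the mean and the covariance of $\mu_{V_n}^y$ are
\[
m+\mathrm P^{1/2}\mathrm C_1\mathrm Q_n\xi,\qquad
\mathrm P-\mathrm P^{1/2}\mathrm C_1\mathrm Q_n\mathrm C_1^*\mathrm P^{1/2}.
\]
Now $\mathrm Q_n\to\mathrm I$ strongly and $\mathrm C_1^*\mathrm P^{1/2}$ is
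Hilbert--Schmidt. Hence the means converge in norm and the covariances in trace
norm, which gives (iv) with a Gaussian limit. The constraint in \eqref{eq:infJ}
reads $\mathrm C_1^*a+\mathrm C_2^*b=\xi$, and its solution of least norm is
$(\mathrm C_1\xi,\mathrm C_2\xi)$. So the limit mean
$m+\mathrm P^{1/2}\mathrm C_1\xi$ minimizes $J$.

Finally, suppose that (iv) holds and $y$ is remote. Apply Lemma~\ref{lem:tilt}
with $\Phi$ the identity, $\rho$ the Prokhorov metric, and $\varepsilon=1/2$. By
\eqref{eq:tilt}, $\mu_U^{y+t\R w}$ is the translate of $\mu_U^y$ by
$t\,\mathrm P_U\mathrm H^*w$, where $\mathrm P_U$ is the covariance of $\mu_U^y$.
Here $\mathrm P_U\mathrm H^*w\ne0$, because $\ip wZ$ is not $\mu_U^y$-a.s.\
constant. As $t\to\infty$, the mass of every bounded set tends to zero, so the
Prokhorov distance to $L$ tends to one, a contradiction.
\end{proof}

\section{Bayesian approach}\label{sec:bayes}

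The prior $\mu$ and the map $G$ are again arbitrary. As in \cite{KM}, Bayes'
formula for the complete data is
\begin{equation}\label{eq:bayes}
d\mu^y=\frac1{c(y)}\exp\Bigl(-\frac12|y-Z|_{\R^{-1}}^2\Bigr)d\mu,\qquad
c(y)=\E\exp\Bigl(-\frac12|y-Z|_{\R^{-1}}^2\Bigr),
\end{equation}
with $e^{-\infty}=0$. It defines a probability measure when $c(y)>0$. In the next
theorem, $\R$ need not be injective.

\begin{theorem}\label{thm:formula}
The set $\{y:c(y)>0\}$ is the union of at most countably many cosets of $\HR$. It
equals $\HH$ if $\R$ has positive lower bound, and it is meager otherwise.
\end{theorem}

\begin{proof}
The integrand in $c(y)$ is positive exactly when $Z\in y+\HR$. So $c(y)>0$ if and
only if $\PP(Z\in y+\HR)>0$. Distinct cosets are disjoint Borel sets, and at most
countably many have positive probability. If $\R$ has positive lower bound, then
$\HR=\HH$. Otherwise every coset is meager.
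\end{proof}

From now on, $\R$ is injective. By \eqref{eq:range} and \eqref{eq:q},
$q_{V_n}(z)$ increases to $|z|_{\R^{-1}}^2$ for every basis. Dominated convergence
then shows that
\begin{equation}\label{eq:consistent}
c(y)>0\quad\Longrightarrow\quad
\mu_{V_n}^y\to\mu^y\text{ in total variation for every basis.}
\end{equation}
On the other hand, $c(y)=0$ does not by itself prevent convergence.

\begin{example}\label{ex:zero}
Let $\XX=\HH$, $G(x)=x$, $\R e_k=k^{-1}e_k$ for a basis $\{e_k\}$, and
$\mu=\mathcal N(0,\R^2)$. Then $c(y)\le\prod_k(1+1/k)^{-1/2}=0$ for all $y$. The
variables $k\ip X{e_k}$ are independent and standard normal. Observing
$y_k=\ip y{e_k}$ changes the distribution of the $k$th one to
$\mathcal N\bigl(ky_k/(k+1),\,k/(k+1)\bigr)$, whose relative entropy with respect
to $\mathcal N(0,1)$ is $O(y_k^2+k^{-2})$. These entropies are summable. By
Pinsker's inequality, the posteriors in the basis $\{e_k\}$ converge in total
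variation, for every $y\in\HH$, to the product of the updated distributions.
\end{example}

We therefore turn to the convergence of a single posterior expectation. Fix a
bounded measurable function $\varphi:\XX\to\mathbb R$, and put
\[
F_V(y)=\int\varphi\,d\mu_V^y .
\]
Let $\psi$ be a bounded Borel function on $\HH$ with
$\psi(Z)=\E[\varphi(X)\mid Z]$. Since the density in \eqref{eq:post} is a function
of $Z$, we have $F_V(y)=\int\psi(Z)\,d\mu_V^y$. The function $\varphi$ is
\emph{observable} if $\psi(Z)$ is not a.s.\ constant. Otherwise
$F_V(y)=\E\varphi(X)$ for all $V$ and $y$.

We call $y$ \emph{regular} for $\varphi$ if $F_{V_n}(y)$ converges for every
basis. By Lemma~\ref{lem:stable}, the limit is then independent of the basis, and
we denote it by $F(y)$.

\begin{lemma}\label{lem:same}
Let $y_1$ and $y_2$ be regular. If both are remote, or if $y_1$ is partly remote
and $y_2-y_1\in\HR$, then $F(y_1)=F(y_2)$.
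\end{lemma}

\begin{proof}
In either case, Lemma~\ref{lem:imitate} applies to $y_1$ and $y_2$ with the same
measure $\nu$. Given $\varepsilon>0$, choose $V$ for $y_1$ and $V'$ for $y_2$ as
in \eqref{eq:stable}, with $V\cap V'=\{0\}$. Let $w\ne0$ be orthogonal to $V+V'$,
and put $U=V+V'+\spn\{w\}$. The sum is direct, so there is $y'$ with
\[
y'-y_1\perp V,\qquad y'-y_2\perp V',\qquad
\ip{y'}w\notin\{\ip{y_1}w,\ip{y_2}w\}.
\]
The spaces $U_j$ of Lemma~\ref{lem:imitate} contain $V$ when $y=y_1$, and they
contain $V'$ when $y=y_2$. Hence $\int\varphi\,d\nu_U^{y'}$ is within
$\varepsilon$ of both $F(y_1)$ and $F(y_2)$.
\end{proof}

Thus, on remote data, a limit that exists in every basis ignores the data. When
the trace of $\R$ is infinite, even this is impossible.

\begin{theorem}\label{thm:infinite}
If $\Tr\R=\infty$ and $\varphi$ is observable, then no remote vector is regular.
If, in addition, $\R$ has no positive lower bound, then the regular vectors form
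a meager set.
\end{theorem}

\begin{proof}
The second statement follows from the first and Lemma~\ref{lem:generic}. Suppose
that $y$ is remote and regular, and put $L=F(y)$.

First, $F_U(y')\ne L$ for some one dimensional $U$ and some $y'$. Otherwise
\[
\E\bigl[(\psi(Z)-L)\,e^{-(s-\ip vZ)^2/2}\bigr]=0
\]
for all $s\in\mathbb R$ and all $v$ with $|v|_\R=1$. The Fourier transform in $s$
gives $\E[(\psi(Z)-L)e^{i\ip uZ}]=0$ for all $u\in\HH$. A finite signed measure on
$\HH$ is determined by its Fourier transform, so $\psi(Z)=L$ a.s., contrary to the
assumption. By Lemma~\ref{lem:imitate}, there is now $V\ne\{0\}$ with
$F_V(y)\ne L$. Changing the sign of $\varphi$ if necessary, we fix $a$ with
$F_V(y)>a>L$.

It suffices to prove the following: whenever $V\ne\{0\}$, $F_V(y)>a$, $f\in\HH$,
and $\eta>0$, there is $V'\supset V$ such that
\begin{equation}\label{eq:extend}
F_{V'}(y)>a,\qquad\operatorname{dist}(f,V')<\eta .
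\end{equation}
Indeed, iterating with a dense sequence of vectors $f$ and with $\eta\to0$
produces a basis for which $\limsup_nF_{V_n}(y)\ge a>L$.

Choose a basis $\{e_i\}$ with $V=V_k$ and $f\in V_{k+1}$, and write
$Y_i=\ip Y{e_i}$ and $y_i=\ip y{e_i}$. The vector $(Y_1,\dots,Y_N)$ has a positive
continuous density $p_N$. Let $\mathbb Q$ be the distribution of $(Y_i)_{i>k}$
given $Y_1=y_1,\dots,Y_k=y_k$, with the finite dimensional densities
$p_N(y_1,\dots,y_k,\cdot)/p_k(y_1,\dots,y_k)$. For $N>k$, put
\[
\delta_N=\sum_{i=k+1}^N(Y_i-y_i)e_i .
\]
By Fubini's theorem, integrating $F_{V_N}p_N$ over the last $N-k$ coordinates
gives $F_Vp_k$. So $\E_{\mathbb Q}F_{V_N}(y+\delta_N)=F_V(y)$, and
\begin{equation}\label{eq:positive}
\mathbb Q\bigl(F_{V_N}(y+\delta_N)>a\bigr)\ge\frac{F_V(y)-a}{\sup\varphi-a}>0
\quad\text{for all }N>k.
\end{equation}

Under $\mathbb Q$, the distribution of $\delta_N$ is a mixture, over
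$x\sim\mu_V^y$, of Gaussian distributions with a common covariance $\Sigma_N$,
the conditional covariance of the noise. This is the compression to
$\spn\{e_{k+1},\dots,e_N\}$ of $\R-\R(\Pi_V\R|_V)^{-1}\Pi_V\R$. The subtracted
operator has finite rank and does not depend on $N$, so $\Tr\Sigma_N\to\infty$.
Whatever the means of the Gaussian distributions are,
\[
\E_{\mathbb Q}\,e^{-|\delta_N|^2/2}\le\det(\mathrm I+\Sigma_N)^{-1/2}
\le(1+\Tr\Sigma_N)^{-1/2}\to0 .
\]
Hence $|\delta_N|\to\infty$ in probability, while $\ip{\delta_N}f$ does not
depend on $N$. In view of \eqref{eq:positive}, there are $N$ and a vector
$\delta\in V_N\cap V^\perp$ such that
\[
F_{V_N}(y+\delta)>a,\qquad|\ip\delta f|<\eta|\delta| .
\]
Apply Lemma~\ref{lem:imitate} with $U=V_N$ and $y'=y+\delta$. The spaces $U_j$
contain $V_N\cap\delta^\perp$. In particular, they contain $V$ and the vector
$f-\ip\delta f\delta/|\delta|^2$, whose distance from $f$ is less than $\eta$. For
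large $j$, the space $V'=U_j$ satisfies \eqref{eq:extend}.
\end{proof}

If $\Tr\R<\infty$, then remote vectors can be regular
(Example~\ref{ex:meager}), and we use data generated by the model instead. Denote
by $\lambda$ the distribution of $Y$ on $\HH$. Since nothing is assumed about the
prior, we need a normalization that uses no moments. The following one is due to
Tyler \cite{Tyler} and, for finite sets, also to Forster \cite{Forster}. We
include a proof.

\begin{lemma}\label{lem:tyler}
Let $\zeta$ be a random vector with a density on $\mathbb R^N$. There is an
invertible matrix $\mathrm A$ such that $\theta=\mathrm A\zeta/|\mathrm A\zeta|$
satisfies $\E\,\theta\theta^T=\mathrm I/N$.
\end{lemma}

\begin{proof}
Put $\theta_0=\zeta/|\zeta|$, and consider the continuous function
$\ell(\mathrm A)=\E\log|\mathrm A\theta_0|$ on the matrices with determinant one.
Hyperplanes have probability zero, so by compactness of the sphere there is
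$\delta\in(0,1)$ such that $\PP(|\ip u{\theta_0}|<\delta)\le1/(2N)$ for all unit
vectors $u$. If $u$ is a leading right singular vector of $\mathrm A$, then
$|\mathrm A\theta_0|\ge\|\mathrm A\|\,|\ip u{\theta_0}|$. Also $\|\mathrm A\|\ge1$
and $|\mathrm A\theta_0|\ge\|\mathrm A\|^{1-N}$. Therefore
\[
\ell(\mathrm A)\ge\Bigl(1-\frac1{2N}-\frac{N-1}{2N}\Bigr)\log\|\mathrm A\|
+\log\delta=\frac12\log\|\mathrm A\|+\log\delta,
\]
and $\ell$ attains its minimum at some $\mathrm A$. For symmetric $\mathrm D$ with
zero trace, differentiating $\ell(e^{t\mathrm D}\mathrm A)$ at $t=0$ gives
$\E\ip{\mathrm D\theta}\theta=0$. So $\E\,\theta\theta^T$ is a multiple of the
identity, and its trace is one.
\end{proof}

\begin{lemma}\label{lem:typical}
If $\Tr\R<\infty$, then $\lambda$-almost every $y$ is partly remote.
\end{lemma}

\begin{proof}
For $N\ge2$, apply Lemma~\ref{lem:tyler} to the first $N$ coefficients of $Y$ in a
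fixed basis. We obtain bounded linear maps $\mathrm T_N:\HH\to\mathbb R^N$ such
that $\mathrm T_NY$ has a density and, with $r_N(y)=|\mathrm T_Ny|$ and
$\theta_N(y)=\mathrm T_Ny/r_N(y)$,
\[
\E\,\theta_N(Y)\theta_N(Y)^T=\mathrm I/N .
\]
Let $Y'\sim\lambda$, let $\gamma_N$ be standard Gaussian in $\mathbb R^N$, and let
$\log\alpha_N$ be uniform on $[\frac18\log N,\frac14\log N]$, all independent of
each other and of $(X,W)$. Define
\[
v_N=\frac{\mathrm T_N^*\bigl(\alpha_N\theta_N(Y')+\gamma_N\bigr)}
{\alpha_N\,r_N(Y')} .
\]
Then
\begin{equation}\label{eq:one}
\ip{v_N}{Y'}=1+\alpha_N^{-1}\ip{\gamma_N}{\theta_N(Y')}\to1
\end{equation}
in probability. Further, $\ip{v_N}Y=s_N\kappa_N$, where
\[
s_N=\frac{r_N(Y)}{\alpha_Nr_N(Y')},\qquad
\kappa_N=\alpha_N\ip{\theta_N(Y')}{\theta_N(Y)}+\ip{\gamma_N}{\theta_N(Y)} .
\]
The first term of $\kappa_N$ has second moment at most $N^{1/2}/N$, and the second
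term is standard normal. So $\kappa_N\to\mathcal N(0,1)$ in distribution, and
$\log|\kappa_N|$ is bounded in probability. Conditioning on $Y$ and $Y'$ gives
$\PP(|\log s_N|\le M)\le16M/\log N$ for all $M>0$. Also $s_N\le N^{-1/8}$ when
$r_N(Y)\le r_N(Y')$. It follows that
\begin{align}
\PP\bigl(M^{-1}\le|\ip{v_N}Y|\le M\bigr)&\to0\quad\text{for all }M\in\mathbb N,
\label{eq:gap}\\
\PP\bigl(r_N(Y)\le r_N(Y'),\ |\ip{v_N}Y|>1\bigr)&\to0 .\label{eq:small}
\end{align}

Let $\PP_\omega$ and $\E_\omega$ denote probability and expectation with
$\omega=(Y',(\gamma_N,\alpha_N)_N)$ held fixed. By a diagonal argument, there is a
deterministic subsequence along which, for almost every $\omega$, the limit
\eqref{eq:one} holds, and \eqref{eq:gap} and \eqref{eq:small} hold with
$\PP_\omega$ in place of $\PP$. Since $r_N(Y)$ has a continuous distribution, each
of the variables $\PP_\omega(r_N(Y)\le r_N(Y'))$ is uniform on $(0,1)$. By Fatou's
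lemma, their upper limit along the subsequence is at least $\delta$ with
probability at least $1-\delta$, for every $\delta\in(0,1)$. So it is positive
almost surely.

Fix $\omega$ with all these properties, and let $y$ be the corresponding value of
$Y'$. The vectors $v_N$ are now deterministic. By \eqref{eq:small}, along a
further subsequence $\PP_\omega(|\ip{v_N}Y|\le1)\to p>0$. By \eqref{eq:gap},
$\PP_\omega(|\ip{v_N}Y|<1/M)\to p$ for every $M\in\mathbb N$, and
\begin{equation}\label{eq:vague}
\E_\omega\,g(\ip{v_N}Y)\to p\,g(0)\quad\text{for all }g\in C_0(\mathbb R).
\end{equation}
The variable $\ip{v_N}Y$ has the independent Gaussian summand $\ip{v_N}W$ with
variance $|v_N|_\R^2$. Hence
$|v_N|_\R\,\PP_\omega(|\ip{v_N}Y|<1/M)\le1/M$, so that
$\limsup|v_N|_\R\le1/(Mp)$ for every $M$. Thus $|v_N|_\R\to0$, and
\[
\ip{v_N}{y-Z}-\bigl(1-\ip{v_N}Y\bigr)=\ip{v_N}y-1+\ip{v_N}W\to0
\]
in $\PP_\omega$-probability. Together with \eqref{eq:vague}, this is
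\eqref{eq:remote}. By Fubini's theorem, $\lambda$-almost every $y$ arises from
such an $\omega$.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $\Tr\R<\infty$, and let $\pi^y$ be a regular conditional distribution of $Z$
given $Y=y$. For $\lambda$-almost every $y$, either $\psi$ is $\pi^y$-a.s.\
constant, or $F_{V_n}(y)$ diverges for some basis. More precisely,
\[
\psi=F(y)\quad\pi^y\text{-a.s., for $\lambda$-almost every regular }y.
\]
\end{theorem}

\begin{proof}
The bases form a Borel subset of $\HH^{\mathbb N}$, and $F_{V_n}(y)$ is jointly
continuous in $y$ and the basis. So the vectors that are not regular form the
projection of a Borel set, which is $\lambda$-measurable. By
Lemma~\ref{lem:typical}, there is a Borel set $B$ of regular, partly remote
vectors that contains $\lambda$-almost all regular vectors.

Fix a basis and a nonzero $u\in\bigcup_nV_n$. When $u\in V_n$, the variable
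$\ip uY$ is a function of $\Pi_{V_n}Y$, and \eqref{eq:tilt} gives
\[
F_{V_n}(Y+t\R u)=
\frac{\E[\psi(Z)e^{-t\ip uW}\mid\Pi_{V_n}Y]}{\E[e^{-t\ip uW}\mid\Pi_{V_n}Y]}
\quad\text{a.s.}
\]
The variable $e^{-t\ip uW}$ is integrable. By the martingale convergence theorem,
for each real $t$ and $\lambda$-almost every $y$,
\begin{equation}\label{eq:martingale}
\lim_{n\to\infty}F_{V_n}(y+t\R u)=
\frac{\int\psi(z)e^{t\ip uz}\,d\pi^y(z)}{\int e^{t\ip uz}\,d\pi^y(z)} .
\end{equation}
For $\lambda$-almost every $y$, the denominator is finite for all integers $t$,
hence for all real $t$, and by Fubini's theorem \eqref{eq:martingale} holds for
Lebesgue-almost every $t$.

Let $T_y=\{t:y+t\R u\in B\}$, and let $B_0$ be the Borel set of those $y\in B$ for
which $T_y$ has Lebesgue measure zero. Then $B_0$ meets every line parallel to
$\R u$ in a null set. The variable $\tau=\ip uW/|u|_\R^2$ has a density and is
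independent of $Y-\tau\R u$, because it is uncorrelated with $W-\tau\R u$.
Conditioning on $Y-\tau\R u$ shows that $\lambda(B_0)=0$.

For $y\in B$ and $t\in T_y$, Lemma~\ref{lem:same} gives $F(y+t\R u)=F(y)$. So for
$\lambda$-almost every $y\in B$, the entire function
\[
t\mapsto\int\bigl(\psi(z)-F(y)\bigr)e^{t\ip uz}\,d\pi^y(z)
\]
vanishes on a real set of positive measure. It then vanishes identically, and in
particular at $t=i$. Let $u$ run through a countable dense subset of
$\bigcup_nV_n$. For $\lambda$-almost every $y\in B$, the signed measure
$(\psi-F(y))\,d\pi^y$ has zero Fourier transform, so it is zero.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\mu$ be any prior, $G$ any measurable map, $\R$ injective, and $\varphi$ any
observable function. The following are equivalent:
\begin{enumerate}
\item[(a)] $\R$ has positive lower bound;
\item[(b)] $c(y)>0$ for all $y\in\HH$;
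\item[(c)] $\mu_{V_n}^y$ converges in total variation for all $y\in\HH$ and all
bases;
\item[(d)] there is a nonempty open ball $O\subset\HH$ such that
$\int\varphi\,d\mu_{V_n}^y$ converges for all $y\in O$ and all bases.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:formula} and \eqref{eq:consistent} give
(a)$\Rightarrow$(b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is immediate. Suppose
that (d) holds and (a) fails. A ball is not meager, so $\Tr\R<\infty$ by
Theorem~\ref{thm:infinite}.

On $O$, the function $F$ is the pointwise limit of the continuous functions
$F_{V_n}$ for a fixed basis. So it has a point of continuity $y_0\in O$. If
$y\in O$ is partly remote, then by Lemma~\ref{lem:same} $F$ equals $F(y)$ on
$(y+\HR)\cap O$. This set is dense in $O$, and so $F(y)=F(y_0)$. By
Lemma~\ref{lem:typical} and Theorem~\ref{thm:finite},
\[
\PP\bigl(\psi(Z)\ne F(y_0),\ Z+W\in O\bigr)=0 .
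\]
Since $\R$ is injective, $\mathcal N(0,\R)$ has full support, so
$\PP(z+W\in O)>0$ for every $z$. By independence, $\psi(Z)=F(y_0)$ a.s. This
contradicts the observability of $\varphi$.
\end{proof}

For the posterior measures themselves, we obtain the following.

\begin{corollary}\label{cor:measures}
Suppose that $Z$ is not a.s.\ constant, and that $\R$ is injective and has no
positive lower bound.
\begin{enumerate}
\item[(i)] For a residual set of $y$, there is a basis in which $\mu_{V_n}^y$ does
not converge in total variation.
\item[(ii)] If $\XX$ is a metric space with its Borel $\sigma$-algebra, then for a
dense set of $y$, there is a basis in which $\mu_{V_n}^y$ does not converge
weakly. If $\Tr\R=\infty$, this set is residual.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $y$ is remote and the posteriors converge in total variation in every
basis. Apply Lemma~\ref{lem:tilt} with this metric and $\varepsilon=1/3$. Choose
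$a$ such that both $\ip wZ>a$ and $\ip wZ<a$ have positive probability. By
\eqref{eq:tilt}, $\mu_U^{y+t\R w}(\ip wZ>a)$ tends to one as $t\to\infty$ and to
zero as $t\to-\infty$. So these measures are not all within $1/3$ of $L$. This
contradiction and Lemma~\ref{lem:generic} prove (i).

For (ii), choose a Borel set $B$ with $0<\PP(Z\in B)<1$. The distribution of $X$
given $Z\in B$ differs from $\mu$, so some bounded continuous $\varphi$ has
different integrals under the two. This $\varphi$ is observable, and
Theorems~\ref{thm:main} and \ref{thm:infinite} apply.
\end{proof}

The condition on the trace in Theorem~\ref{thm:infinite} and in
Corollary~\ref{cor:measures}(ii) cannot be dropped.

\begin{example}\label{ex:meager}
Let $\XX=\HH$, $G(x)=x$, and $\R e_k=4^{-k}e_k$ for a basis $\{e_k\}_{k\ge1}$. Let
$\mu$ give mass $2^{-k-1}$ to each of the points $\pm2^{-k}e_k$. The set $K$ of
vectors with $\ip y{e_k}=O(k2^{-k})$ is a countable union of compact sets, hence
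meager. We show that for $y\notin K$, the posteriors converge weakly to the point
mass at zero in every basis.

Given $V$, let $u\in V$ solve $\Pi_V\R u=\Pi_Vy$, and put
\[
y_V=\R u,\qquad
m_V=\sum_{k\ge1}2^{-k}\cosh\bigl(2^k\ip{y_V}{e_k}\bigr)\in[1,\infty).
\]
We have $\ip u{2^{-k}e_k}=2^k\ip{y_V}{e_k}$, and $0\le q_V\le1$ at every atom of
$\mu$. So \eqref{eq:tilt}, applied at the zero data vector, gives
\begin{equation}\label{eq:atoms}
\mu_V^y\bigl(\{\pm2^{-k}e_k\}\bigr)\le
e^{1/2}\,2^{-k}\cosh\bigl(2^k\ip{y_V}{e_k}\bigr)/m_V .
\end{equation}
By the definition of $m_V$,
\begin{equation}\label{eq:coef}
|\ip{y_V}{e_k}|\le2^{-k}\log(2^{k+1}m_V),
\end{equation}
and thus $|y_V|\le C(1+\log m_V)$ with an absolute constant $C$. For any basis and
any fixed $k$, it follows that
\[
\ip{y_{V_n}-y}{e_k}=\ip{y_{V_n}-y}{e_k-\Pi_{V_n}e_k}=o(1+\log m_{V_n}).
\]
If $m_{V_n}$ had a bounded subsequence, this and \eqref{eq:coef} would give
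$y\in K$. So for $y\notin K$ we have $m_{V_n}\to\infty$, and the right-hand side
of \eqref{eq:atoms} is $m_{V_n}^{-1+o(1)}$. The mass of each atom tends to zero,
and the atoms accumulate only at the origin, which proves the statement.
\end{example}

\begin{remark}
Steinwart \cite[Theorem~3.3]{Steinwart} proved that, for jointly Gaussian $X$ and
$Y$ and a fixed, sufficiently rich sequence of measurements, the finite
dimensional posteriors converge weakly for almost every data vector. For a general
prior and $\Tr\R<\infty$, the corresponding statement about $\varphi$ is
\eqref{eq:martingale} with $t=0$. The exceptional set there depends on the basis.
Theorem~\ref{thm:finite} shows that this dependence is essential for every prior:
the union of the exceptional sets over all bases contains almost every data vector
that leaves $\psi(Z)$ uncertain. The bases constructed here depend on the data, and
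Example~\ref{ex:zero} shows that a basis adapted to the model may still work for
all data. A positive lower bound on $\R$ is the exact condition under which the
choice of the basis never matters.
\end{remark}

\end{document}
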